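# Minimax-Optimal Certificates for Federated Model Evaluation under Wasserstein Meta-Distributional Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to certify a model on an unseen client population, using $K$ source clients with $n$ samples each, when the two meta-distributions are within Wasserstein distance $\varepsilon$. Najafi, Mahdizadeh Sani and Farnia certified the worst-case average risk with a gap of order $\sqrt{\log K/K}+\sqrt{\log(Kn/\varepsilon)/n}$, and left the worst-case risk CDF open. We determine the finite-sample minimax rates of both problems. For the average risk the rate is $K^{-1/2}$, even with one sample per client. For the CDF, put $T=\sqrt{n\min\{n,\log K\}}$. Over arbitrary transportation costs, a small vertical error $s\gtrsim K^{-1/2}$ requires a threshold shift of order $\min\{1,\log(1/s)/T\}$, and a shift of order $\log(1/s)/T$ suffices. For a bounded cost no shift is needed, and the optimal uniform error away from the maximal loss is of order $\min\{1,K^{-1/2}+1/(\varepsilon T)\}$. The CDF certificates use one round of communication, while the lower bounds allow access to all raw data.

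## 1. Introduction

A server that tests a model on a pilot network faces three uncertainties. It sees only some clients, each client has only some data, and the deployment population may differ from the pilot population. Najafi et al. [1] model client distributions as independent draws from a meta-distribution $\mu$, and ask for guarantees over a ball around $\mu$.

Their main theorem on Wasserstein shifts assumes a bounded transportation cost. With probability $1-\delta$, it bounds the worst-case average risk by an empirical program with an enlarged radius, plus

$$
O\Bigg(\sqrt{\frac{\log(K/\delta)}K}+\frac1K\sum_{k=1}^K\sqrt{\frac{\log(Kn_k/(\varepsilon\delta))}{n_k}}\Bigg),\tag{1}
$$

where $n_k$ is the size of the $k$th dataset. Optimality in [1] means convergence to the correct limit, and no lower bound on the gap is proved. The risk CDF under Wasserstein shifts is explored there only experimentally, and its theory is left to future work.

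The CDF is harder because the adversary chooses which clients to push across a threshold. The price of pushing a client is a nonlinear function of that client's whole unknown distribution. Recent transport certificates [2, 3] use the observed distance to failure of each sampled unit. Here that distance is unobserved. Appendix A discusses related work.

**Our Contribution.** At constant confidence, with $T=\sqrt{n\min\{n,\log K\}}$, the results are as follows.

| Worst-case quantity | Najafi et al. [1] | This paper |
|---|---|---|
| Average risk | Gap (1), bounded cost | $K^{-1/2}$, any cost, any $n_k\ge1$ |
| Risk CDF, arbitrary cost | Open | Vertical error $s\gtrsim K^{-1/2}$, shift $\log(1/s)/T$ |
| Risk CDF away from the maximal loss, cost at most $D$ | Open | Error $K^{-1/2}+D/(\varepsilon T)$, no shift |

Each row has a matching lower bound, including the dependence on $\delta$. The first row is a short consequence of duality (Section 4).

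The other two rows are the main results (Section 5), and they use two tools. One is a Wasserstein-robust Dvoretzky–Kiefer–Wolfowitz (DKW) inequality with no logarithmic loss. The other is a *signed query*, which lets the server resolve adversarial risks at scale $1/T$, below the noise level $n^{-1/2}$ of each client. Section 6 gives the lower bounds.

## 2. Notations and Preliminaries

Let $\mathcal Z$ be a Polish space and $\mathcal M$ its space of probability measures. The model is fixed independently of the evaluation data. Its loss is a Borel function $\ell:\mathcal Z\to[0,1]$, and $\ell^*=\sup\ell$. We write $Pg=\int g\,dP$.

The cost $c:\mathcal Z^2\to[0,\infty]$ is lower semicontinuous and vanishes on the diagonal. Let $\mathcal W_c(P,Q)$ be the least expected cost over couplings of $P$ and $Q$. This is itself such a cost on $\mathcal M$. Let $\mathcal G_\varepsilon(\mu)$ be the transport ball of radius $\varepsilon>0$ around a meta-distribution $\mu$, with ground cost $\mathcal W_c$. Define

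$$
V_P(\rho)=\sup_{\mathcal W_c(P,Q)\le\rho}Q\ell,\qquad
\phi_\gamma(z)=\sup_{z':\,c(z,z')<\infty}\{\ell(z')-\gamma c(z,z')\}.
$$

The function $V_P$ is concave and nondecreasing. The function $\phi_\gamma(z)$ takes values in $[0,1]$ and is universally measurable in $z$. It is continuous, convex and nonincreasing in $\gamma\ge0$.

We use transport duality [4, 5]: for $\gamma,\rho>0$,

$$
\sup_Q\{Q\ell-\gamma\mathcal W_c(P,Q)\}=P\phi_\gamma,\qquad
V_P(\rho)=\inf_{\gamma>0}\{\gamma\rho+P\phi_\gamma\}.\tag{2}
$$

It also applies on $\mathcal M$, with cost $\mathcal W_c$ and any bounded Borel loss.

The letter $C$ and the symbol $\lesssim$ refer to absolute constants. Numbered constants keep their values.

## 3. Problem Definition

**Data Generation.** The distributions $P_1,\dots,P_K$ are i.i.d. from $\mu$. Client $k$ draws $n_k$ independent samples from $P_k$, with empirical measure $\widehat P_k$. Outside Theorem 4.1, every client uses $n\le\min_k n_k$ of its samples.

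**Server-Client Query Policy.** An *ordinary query* at radius $\rho$ returns $\widehat{\mathsf{QV}}_k(\rho)=V_{\widehat P_k}(\rho)$, as in [1]. Theorems 4.1 and 5.1 use only these. Theorem 5.3 also allows a signed query, which returns three locally computed numbers.

**Problem Setup.** The targets are the worst-case average risk and the worst-case tail of the risk:

$$
U(\varepsilon)=\sup_{\mu'\in\mathcal G_\varepsilon(\mu)}\mathbb E_{Q\sim\mu'}[Q\ell],\qquad
J(\lambda)=\sup_{\mu'\in\mathcal G_\varepsilon(\mu)}\mu'(Q\ell>\lambda).
$$

The tail with $\ge\lambda$ in place of $>\lambda$ lies between $J(\lambda)$ and $J(\lambda-)$.

**Definition 3.1.** A statistic $\widehat J$ is an *$(s,t)$-band* if, for every $\mu$, with probability at least $1-\delta$,

$$
J(\lambda+t)-s\le\widehat J(\lambda)\le J(\lambda-t)+s\qquad\text{for all }\lambda\in\mathbb R.
$$

A band yields the certificate $\widehat J(\lambda-t)+s$, which lies between $J(\lambda)$ and $J(\lambda-2t)+2s$. It therefore controls both validity and tightness.

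Outside Theorem 4.1 we assume $\delta\le1/8$ and $N\ge3$, where

$$
N=\frac K{\log(1/\delta)},\qquad T=\sqrt{n\min\{n,\log N\}}.
$$

## 4. Average Risk under Wasserstein Shifts

Take the program of [1] without its enlargement of the radius:

$$
\widehat U(\varepsilon)=\sup\Big\{\frac1K\sum_k\widehat{\mathsf{QV}}_k(\rho_k):\ \rho_k\ge0,\ \frac1K\sum_k\rho_k\le\varepsilon\Big\}.
$$

**Theorem 4.1.** *For all $n_1,\dots,n_K\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\sup_{\varepsilon>0}|\widehat U(\varepsilon)-U(\varepsilon)|\le\sqrt{\frac{\log(2e/\delta)}{2K}}.
$$

The proof is in Appendix C. The dual objective is linear in each client's distribution, so local sampling errors average out across clients. This removes the whole second term of (1).

## 5. Risk CDF under Wasserstein Shifts

Let $M$ be the power of two in $[\sqrt N,2\sqrt N)$, and let $\Theta=\{1/M,2/M,\dots,1\}$. The server draws independent uniform variables $\xi_k\in(0,1)$. It queries client $k$ at the radii $\varepsilon\xi_k/\theta$, $\theta\in\Theta$, and computes

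$$
\widehat J_0(\lambda)=\min_{\theta\in\Theta}\Big\{\theta+\frac1K\sum_k\mathbf 1\{\widehat{\mathsf{QV}}_k(\varepsilon\xi_k/\theta)>\lambda\}\Big\}.
$$

**Theorem 5.1 (Wasserstein-robust DKW inequality).** *For every $t>0$, the statistic $\widehat J_0$ is an $(s,t)$-band with*

$$
s=CN^{-1/2}+2e^{1-2nt^2}.
$$

This answers the question of [1] within its own query policy. The first term has the order of the classical DKW bound. To improve the dependence on $n$, we use the following query.

**Lemma 5.2 (Signed query).** *There is a constant $C_1\ge1$ with the following property. Let $1\le x\le L\le n/C_1$ and $\rho>0$. From $n$ samples of $P$, a client can compute a randomized triple $(Y^0,Y,W)$ such that:*

1. *$Y^0=V_{\widetilde P}(\rho)$, where $\widetilde P$ is the empirical measure of a pilot subsample. The pilot has size at least $n/2$ and does not depend on $\rho$.*
2. *Always, $|W|\le e^{C_1L}$ and $|Y-Y^0|\le C_1\sqrt{L/n}$.*
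3. *There is a random variable $Y^\circ$ with $\mathbb E[Wg(Y)\mid\text{pilot}]=\mathbb E[g(Y^\circ)\mid\text{pilot}]$ for all bounded measurable $g$, and*

$$
\mathbb P\Big(|Y^\circ-V_P(\rho)|>\frac{C_1ux}{\sqrt{nL}}\Big)\le e^{-x\sqrt u}\qquad(u\ge1).
$$

The client does not observe the accurate estimate $Y^\circ$. The weight, which may be negative, reproduces its law in expectation. The server pays for the size of the weight by averaging over clients, which permits $L$ of order $\min\{n,\log N\}$.

Using signed queries at the same radii, define

$$
\Delta_k(\theta,\lambda)=W_{k\theta}\big(\mathbf 1\{Y_{k\theta}>\lambda\}-\mathbf 1\{Y^0_{k\theta}>\lambda\}\big),
$$

$$
\widehat J_1(\lambda)=\min_{\theta\in\Theta}\Big\{\theta+\frac1K\sum_k\big[\mathbf 1\{Y^0_{k\theta}>\lambda\}+\Delta_k(\theta,\lambda)\big]\Big\}.
$$

**Theorem 5.3 (Optimal CDF certificates).** *One round of queries achieves the following.*

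*(a) For every cost and every $s\in[CN^{-1/2},1/2]$, there is an $(s,t)$-band with*

$$
t=\frac{C\log(1/s)}T.
$$

*(b) Suppose $c\le D<\infty$ and $\varepsilon\le D$, and let $\kappa\in(0,1]$. There is a statistic $\widehat J$ such that, for every $\mu$, with probability at least $1-\delta$,*

$$
\sup_{\lambda\le\ell^*-\kappa}|\widehat J(\lambda)-J(\lambda)|\le C\Big(\frac1{\sqrt N}+\frac D{\kappa\varepsilon T}\Big).
$$

The proofs are in Appendix D. They assume no smoothness of $\ell$ or $\mu$, and no dimension enters the bounds.

**Remark 5.4 (Ordinary and $f$-divergence certificates).** If $c=\infty$ off the diagonal, then $J(\lambda)=\mu(P\ell>\lambda)$. For fixed $s,\delta$ and $n\ge\log K$, part (a) then reduces the threshold shift in [1] from order $\sqrt{\log K/n}$ to order $1/\sqrt{n\log K}$. The worst-case probability of an event over an $f$-divergence ball is a known nondecreasing function of its nominal probability [6]. Applying that function to the band gives $f$-divergence certificates with the same smaller shift.

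## 6. Minimax Optimality, Privacy, and Computational Efficiency

The lower bounds hold in the *binary model*: $\mathcal Z=\{0,1\}$, $\ell(z)=z$ and $c(z,z')=D\,\mathbf 1\{z\ne z'\}$.

**Theorem 6.1.** *Consider the binary model with $D\ge4\varepsilon$, and arbitrary randomized procedures that see all the data.*

*(a) If $U(\varepsilon)$ is estimated within $s$ with probability $1-\delta$ for every $\mu$, then $s\ge N^{-1/2}/10$.*

*(b) Let $s,t\in(0,1/8]$ and $D\in[\varepsilon/(st),\infty]$. If an $(s,t)$-band exists, then*

$$
s\ge\max\big\{N^{-1/2}/15,\ e^{-CTt}/9\big\}.
$$

*(c) Let $D<\infty$. If $J(1/2)$ is estimated within $s$ with probability $1-\delta$ for every $\mu$, then*

$$
s\gtrsim N^{-1/2}+\min\{1,D/(\varepsilon T)\}.
$$

The proof is in Appendix E. Part (a) matches Theorem 4.1. For $s\le1/81$, part (b) forces $t\gtrsim\min\{1,\log(1/s)/T\}$ in the worst case over costs, matching Theorem 5.3(a). Part (c) matches Theorem 5.3(b) in $K,n,\delta$ and $\varepsilon/D$, for each fixed $\kappa\le1/2$. We do not claim that the dependence on $\kappa$ is optimal.

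**Remark 6.2 (Communication and privacy).** For the CDF, each client sends $O(\sqrt N)$ numbers in one round and transmits no raw sample. As in [1], differential privacy is not claimed.

**Remark 6.3 (Computation).** The server only sorts, sums and minimizes over $\Theta$. A signed query solves the one-dimensional convex dual on the pilot and then makes $O(1+\log L)$ polynomial comparisons. Like the dual implementation in [1], it requires evaluations of $\phi_\gamma$. Its constants are very large, so Theorem 5.3 is a statement about rates, and $\widehat J_0$ is the more practical statistic.

## 7. Conclusion

Under Wasserstein meta-shifts, the minimax difficulty of certifying the average risk depends only on the number of clients. Certifying the risk distribution also requires local data, through the effective resolution $1/T$. Our CDF results concern one prescribed radius. Sharp bands that hold simultaneously over thresholds and radii are not treated here.

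## References

[1] A. Najafi, S. Mahdizadeh Sani, F. Farnia. Certifiably robust model evaluation in federated learning under meta-distributional shifts. ICML 2025; arXiv:2410.20250.

[2] H. Xu, N. Lanzetti, D. Paccagnan. Tight out-of-distribution assessment and certification of learning-based methods. arXiv:2612.50624.

[3] G. C. Calafiore. Simultaneous risk certification and robustness to distributional shift for scenario decisions. arXiv:2612.41884.

[4] J. Blanchet, K. Murthy. Quantifying distributional model risk via optimal transport. *Math. Oper. Res.*, 2019.

[5] L. Zhang, J. Yang, R. Gao. A short and general duality proof for Wasserstein distributionally robust optimization. *Oper. Res.*, 2024.

[6] M. Cauchois, S. Gupta, A. Ali, J. Duchi. Robust validation: confident predictions even when distributions shift. *JASA*, 2024.

[7] K. Tian, W. Kong, G. Valiant. Learning populations of parameters. NeurIPS 2017.

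[8] R. K. Vinayak, W. Kong, G. Valiant, S. Kakade. Maximum likelihood estimation for learning populations of parameters. ICML 2019.

[9] J. Lee, E. H. Kennedy. Minimax rates for learning smooth populations of parameters. arXiv:2610.04135.

[10] Estimating majority-vote accuracy and other threshold metrics from few answers: minimax rates. arXiv:2612.48663.

[11] A. Agarwal, D. Foster, D. Hsu, S. Kakade, A. Rakhlin. Stochastic convex optimization with bandit feedback. *SIAM J. Optim.*, 2013.

[12] F. Bachoc, T. Cesari, R. Colomboni, A. Paudice. A near-optimal algorithm for univariate zeroth-order budget convex optimization. arXiv:2208.06720.

[13] A. Carpentier, C. Rouyer, A. Tsybakov, A. Akhavan. Sharp optimal algorithm for derivative-free stochastic convex optimization in one dimension. arXiv:2607.12938.

[14] P. Rall, B. Fuller. Amplitude estimation from quantum signal processing. *Quantum*, 2023.

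[15] H. Pashayan, J. Wallman, S. Bartlett. Estimating outcome probabilities of quantum circuits using quasiprobabilities. *Phys. Rev. Lett.*, 2015.

[16] D. Panchenko. Symmetrization approach to concentration inequalities for empirical processes. *Ann. Probab.*, 2003.

[17] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 1990.

[18] A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[19] O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.*, 2002.

[20] R. DeVore, G. Lorentz. *Constructive Approximation*. Springer, 1993.

## A. Complementary Review of Previous Works

**Transport certificates.** Xu et al. [2] and Calafiore [3] certify the worst-case probability of a failure event at all radii, from directly observed samples. They also cover decisions fitted on those samples. The dual formula behind Lemma D.1 appears in both papers and goes back to [4]. Applied to clients, their transport bounds would require the true distributions $P_k$ and would concern one threshold. We handle all thresholds and determine the price of observing each $P_k$ through $n$ samples.

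**Populations of parameters.** The scales $1/n$ and $1/\sqrt{n\log K}$ were identified in [7, 8], for estimating a binomial mixing distribution in earth mover's distance. Smooth mixing densities and threshold metrics are treated in [9, 10]. We borrow the polynomial approximation and moment matching methods of this literature. Lemma D.3 is a variant of the coefficient bound of [8] without its polynomial prefactor, and related bounds appear in [10].

In the binomial problem, the latent quantity is the mean of an observed variable. Our latent quantity $V_P(\rho)$ is an infimum of infinitely many means, and a second optimization occurs across clients. Theorem 5.3 shows that neither optimization costs even a logarithmic factor.

**Ingredients of the signed query.** Interval refinement for noisy convex minimization is studied in [11], and the removal of logarithmic losses in [12, 13]. Geometric schedules of polynomial tests are used in amplitude estimation [14]. Simulation with signed weights is the idea of quasiprobability sampling [15]. Lemma 5.2 combines these ideas.

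## B. Uniform Convergence Tools

We use the DKW inequality [17]: the empirical CDF of $K$ i.i.d. variables deviates from the true CDF by more than $r$ in supremum norm with probability at most $2e^{-2Kr^2}$.

Suprema over $\lambda$ are first taken over the rationals, together with the endpoint $\ell^*-\kappa$ where relevant. The resulting bounds on our statistics extend by right-continuity.

**Lemma B.1.** *Let $g_1,\dots,g_K:\mathbb R\to[0,1]$ be independent, right-continuous random functions with common mean $g$. Suppose they are all nondecreasing or all nonincreasing. Then*

$$
\mathbb P\Big(\Big\|\frac1K\sum_kg_k-g\Big\|_\infty>r\Big)\le2e^{1-2Kr^2}.
$$

*Proof.* We use a standard comparison argument, as in [16]. Assume the functions are nondecreasing. Given them, draw independent $X_k\in[-\infty,\infty]$ with distribution functions $g_k$. Unconditionally, the $X_k$ are i.i.d. with distribution function $g$.

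Let $Z$ be the norm in the statement and $Z'$ the Kolmogorov statistic of the $X_k$. Jensen's inequality gives $Z\le\mathbb E[Z'\mid g_1,\dots,g_K]$. Hence, for every real $b$,

$$
\mathbb E(Z^2-b)_+\le\mathbb E(Z'^2-b)_+\le\int_b^\infty2e^{-2Ky}\,dy=\frac{e^{-2Kb}}K.
$$

Apply Markov's inequality with $b=r^2-1/(2K)$. ∎

In particular, if $\widetilde P$ is the empirical measure of $n'$ samples from $P$, then

$$
\mathbb P\Big(\sup_{\gamma\ge0}|\widetilde P\phi_\gamma-P\phi_\gamma|>r\Big)\le2e^{1-2n'r^2}.\tag{3}
$$

By (2), the same bound holds for $\sup_{\rho>0}|V_{\widetilde P}(\rho)-V_P(\rho)|$.

The next statement is the bracketing maximal inequality [18, Lemma 3.4.2] combined with Bousquet's inequality [19].

**Lemma B.2.** *Let $\mathcal F$ be a countable class of $[-1,1]$-valued functions with $\mathbb Ef^2\le v\le1$. Suppose that, for some $A\ge e$ and all $\eta\in(0,1]$, it is covered by $(A/\eta)^4$ brackets of $L^1$ width $\eta$. Let $z\ge0$ and $H=\log(A/v)+z$. For $K$ i.i.d. observations, with probability at least $1-e^{-z}$,*

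$$
\sup_{f\in\mathcal F}\Big|\frac1K\sum_kf(X_k)-\mathbb Ef\Big|\lesssim\sqrt{\frac{vH}K}+\frac HK.
$$

We also use the elementary fact that a pointwise monotone, one-parameter family of $[0,1]$-valued functions is covered by $O(1/\eta)$ such brackets.

**Lemma B.3.** *Let $v_1,\dots,v_K:(0,\infty)\to[0,1]$ be i.i.d. nondecreasing random functions, independent of the $\xi_k$. Put*

$$
\widehat F(\theta,\lambda)=\theta+\frac1K\sum_k\mathbf 1\{v_k(\varepsilon\xi_k/\theta)>\lambda\},\qquad F=\mathbb E\widehat F.
$$

*Let $\Psi(\theta,\lambda)$ be deterministic, with $|\Psi|\le N^{-1/4}/4$. With probability at least $1-\delta/2$,*

$$
\sup_\lambda\Big|\min_{\theta\in\Theta}(\widehat F+\Psi)-\min_{\theta\in\Theta}(F+\Psi)\Big|\lesssim N^{-1/2}.
$$

*Proof.* Since $|\widehat F-F|\le1$, we may assume $N$ exceeds any given constant. By DKW and a union bound over $\Theta$, with probability at least $1-\delta/8$,

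$$
\|\widehat F-F\|_\infty\le C\sqrt{\log N/N}\le N^{-1/4}/4.
$$

Call $(\theta,\lambda)$ *near-optimal* if $F(\theta,\lambda)\le\min_\Theta F(\cdot,\lambda)+N^{-1/4}$. On the event above, both minima in the statement are attained at near-optimal pairs. It suffices to bound $|\widehat F-F|$ on those pairs.

Write $f_{\theta,\lambda}=\mathbf 1\{v_1(\varepsilon\xi_1/\theta)>\lambda\}$, which is nonincreasing in each index. With $\theta_j=\max\{\theta,2^{-j}\}$,

$$
f_{\theta,\lambda}=f_{1,\lambda}+\sum_{j=1}^{\log_2M}(f_{\theta_j,\lambda}-f_{\theta_{j-1},\lambda}).
$$

The $j$th increment vanishes unless $\theta<2^{1-j}$. In that case $\theta_{j-1}=2^{1-j}\in\Theta$ and the increment is $\{0,1\}$-valued. For a near-optimal pair, its mean is at most

$$
\mathbb Ef_{\theta,\lambda}-\mathbb Ef_{2^{1-j},\lambda}
=F(\theta,\lambda)-F(2^{1-j},\lambda)+2^{1-j}-\theta\le N^{-1/4}+2^{1-j}.
$$

Next we bracket these increments. For $\theta'<\theta''$, the laws of $\xi_1/\theta'$ and $\xi_1/\theta''$ are at total variation distance $1-\theta'/\theta''$. Thus

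$$
\mathbb E(f_{\theta',\lambda}-f_{\theta'',\lambda})\le1-\theta'/\theta''.
$$

Divide $[2^{-j},2^{1-j}]$ into $O(1/\eta)$ intervals $[\theta',\theta'']$ for which the right side is at most $\eta$. For each, bracket the three monotone families $f_{\theta',\cdot}$, $f_{\theta'',\cdot}$ and $f_{2^{1-j},\cdot}$. This covers the $j$th increments by $O(\eta^{-4})$ brackets of width $O(\eta)$, uniformly in $j$.

Apply Lemma B.2 at level $j$ with $v=\min\{1,N^{-1/4}+2^{1-j}\}$ and $z=j+\log(4/\delta)$. Then $H/K\lesssim j/N$. Apply DKW to $f_{1,\cdot}$ with failure probability $\delta/8$. The failure probabilities total at most $\delta/2$, and the deviation is at most a constant times

$$
N^{-1/2}+\sum_{j\le\log_2M}\Bigg(\sqrt{\frac{j(N^{-1/4}+2^{1-j})}N}+\frac jN\Bigg)\lesssim N^{-1/2}.\qquad∎
$$

## C. Proof of the Statement in Section 4

**Proof of Theorem 4.1.** Apply the second identity of (2) on $\mathcal M$, and then the first on $\mathcal Z$:

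$$
U(\varepsilon)=\inf_{\gamma>0}\{\gamma\varepsilon+\mathbb E_{P\sim\mu}P\phi_\gamma\}.
$$

The function $\widehat U$ is concave and nondecreasing. For $\gamma>0$,

$$
\sup_{\varepsilon\ge0}\{\widehat U(\varepsilon)-\gamma\varepsilon\}
=\frac1K\sum_k\sup_{\rho\ge0}\{V_{\widehat P_k}(\rho)-\gamma\rho\}=\frac1K\sum_k\widehat P_k\phi_\gamma.
$$

Concave conjugacy gives $\widehat U(\varepsilon)=\inf_{\gamma>0}\{\gamma\varepsilon+K^{-1}\sum_k\widehat P_k\phi_\gamma\}$ for $\varepsilon>0$.

The functions $\gamma\mapsto\widehat P_k\phi_\gamma$ are independent, continuous and nonincreasing. Their common mean is $\mathbb E_\mu P\phi_\gamma$, whatever the $n_k$. Lemma B.1 bounds the difference between the two dual objectives uniformly in $\gamma$, which proves the theorem. ∎

## D. Proofs of the Statements in Section 5

### D.1. Reduction to random radii

Let $P\sim\mu$, let $\xi$ be an independent uniform variable, and put $V_\theta=V_P(\varepsilon\xi/\theta)$.

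**Lemma D.1.** *For every $\lambda$,*

$$
0\le\min_{\theta\in\Theta}\{\theta+\mathbb P(V_\theta>\lambda)\}-J(\lambda)\le1/M.
$$

*Proof.* Let $d_\lambda(P)=\inf\{\mathcal W_c(P,Q):Q\ell>\lambda\}$. Duality on $\mathcal M$, for the loss $\mathbf 1\{Q\ell>\lambda\}$, gives

$$
J(\lambda)=\inf_{\gamma>0}\{\gamma\varepsilon+\mathbb E(1-\gamma d_\lambda(P))_+\}.\tag{4}
$$

The inequality $V_P(\rho)>\lambda$ holds for $\rho>d_\lambda(P)$ and fails for $\rho<d_\lambda(P)$. Therefore

$$
(1-\gamma d_\lambda(P))_+=\mathbb P(V_P(\xi/\gamma)>\lambda\mid P).
$$

Substitute $\theta=\gamma\varepsilon$. Values $\theta>1$ can be discarded, since the objective has limit at most one as $\theta\downarrow0$. Rounding $\theta$ up to the grid adds at most $1/M$ and does not increase $\mathbb P(V_\theta>\lambda)$. ∎

Consequently, if random variables $Z_\theta$ satisfy $\mathbb P(|Z_\theta-V_\theta|>t)\le\beta$ for each $\theta\in\Theta$, then

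$$
J(\lambda+t)-\beta\le\min_{\theta\in\Theta}\{\theta+\mathbb P(Z_\theta>\lambda)\}\le J(\lambda-t)+\beta+1/M.\tag{5}
$$

**Proof of Theorem 5.1.** Apply Lemma B.3 with $v_k=\widehat{\mathsf{QV}}_k$ and $\Psi=0$. Then apply (5), with $\beta=2e^{1-2nt^2}$ from (3). ∎

When the cost is bounded, the random radius also keeps the adversarial risk from concentrating near a threshold.

**Lemma D.2.** *Assume the setting of Theorem 5.3(b). Put $\Gamma=4D/(\kappa\varepsilon)$, and let $\lambda\le\ell^*-\kappa$ and $\theta\in\Theta$. For every fixed $Q\in\mathcal M$ and $r>0$,*

$$
\mathbb P(|V_Q(\varepsilon\xi/\theta)-\lambda|\le r)\le\Gamma r.\tag{6}
$$

*If $\mathbb P(|Z_\theta-V_\theta|>r\mid P,\xi)\le\omega(r)$ for a nonincreasing function $\omega$ and all $r>0$, then*

$$
|\mathbb P(Z_\theta>\lambda)-\mathbb P(V_\theta>\lambda)|\le2\Gamma\int_0^\infty\omega(r)\,dr.\tag{7}
$$

*Proof.* We have $V_Q(D)=\ell^*$. By concavity, $V_Q$ has slope at least $\kappa/(2D)$ wherever it is at most $\ell^*-\kappa/2$. For $r\le\kappa/2$, the radii with $|V_Q-\lambda|\le r$ therefore form an interval of length at most $4Dr/\kappa$. The density of $\varepsilon\xi/\theta$ is at most $1/\varepsilon$, which proves (6). For $r>\kappa/2$ the bound exceeds one.

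In (7), the two indicators can differ only if $|Z_\theta-V_\theta|\ge|V_\theta-\lambda|$. The last quantity is almost surely positive by (6). So the difference is at most $\mathbb E\,\omega(|V_\theta-\lambda|/2)$. Integrate over the level sets of $\omega$ and use (6). ∎

### D.2. Construction of the signed query

**Lemma D.3.** *Let $q$ be a real polynomial of degree at most $d$, with $|q|\le1$ on $[0,1]$, and let $m\ge\max\{1,2d\}$. There are numbers $w_0,\dots,w_m$ with $|w_j|\le4e^{2d^2/m}$ such that $\mathbb Ew_X=q(p)$ whenever $X\sim\mathrm{Bin}(m,p)$.*

*Proof.* Let $w_j$ be the coefficients of $q$ in the Bernstein basis of degree $m$. Then $w_0=q(0)$ and $w_m=q(1)$. For $0<j<m$, set

$$
p=j/m,\qquad R=1-p+pe^{i\vartheta},\qquad \alpha=2\sqrt{p(1-p)}\,|\sin(\vartheta/2)|,
$$

so that $|R|^2=1-\alpha^2$. The $j$th Fourier coefficient of $R^mq(pe^{i\vartheta}/R)$ is $w_j\binom mjp^j(1-p)^{m-j}$.

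Bernstein's bound on the growth of a polynomial off an interval [20] reads

$$
|q(\zeta)|\le\max_\pm\big|\sqrt{1-\zeta}\pm i\sqrt\zeta\big|^{2d}\qquad(\zeta\in\mathbb C).
$$

Since $|\sqrt{1-p}\pm i\sqrt p\,e^{i\vartheta/2}|^2\le1+\alpha$, it gives

$$
|R^mq(pe^{i\vartheta}/R)|\le(1-\alpha^2)^{(m-d)/2}(1+\alpha)^d\le e^{-m\alpha^2/4+d\alpha}\le e^{2d^2/m-m\alpha^2/8}.
$$

For $|\vartheta|\le\pi$ we have $\alpha^2\ge4p(1-p)\vartheta^2/\pi^2$. The Fourier coefficient thus has modulus at most $e^{2d^2/m}\sqrt{\pi/(2mp(1-p))}$. Divide by the Stirling bound $\binom mjp^j(1-p)^{m-j}\ge(8mp(1-p))^{-1/2}$ and use $2\sqrt\pi<4$. ∎

We also use the standard *comparison polynomials*. There is $C_0\ge1$ such that, for $b\in\mathbb R$, $\eta\in(0,1]$ and $y\ge1$, some polynomial $q:[0,1]\to[0,1]$ of degree at most $C_0y/\eta$ satisfies

$$
q(p)\ge1-e^{-y}\ \text{ if }p\le b-\eta/2,\qquad q(p)\le e^{-y}\ \text{ if }p\ge b+\eta/2.\tag{8}
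$$

Indeed, Jackson's theorem [20] approximates the ramp from $7/8$ to $1/8$ across this gap within $1/8$, in degree $O(1/\eta)$. Compose the result with the majority polynomial of $O(y)$ Bernoulli trials and apply Hoeffding's inequality.

**Proof of Lemma 5.2.** Put $G(u)=u+P\phi_{u/\rho}$ on $[0,1]$. This function is continuous and convex. By (2) and $G(0)\le1$, its minimum is $V:=V_P(\rho)$.

Let $S(r)=\{u:G(u)\le V+r\}$, a closed interval. Contracting toward a minimizer shows that

$$
|S(br)|\le b|S(r)|\qquad(b\ge1).\tag{9}
$$

Set $A=48000\,C_0$ and $\tau=Ax/\sqrt{nL}$. Choose the integer $m\ge0$ with $L/x\le2^m<2L/x$, and put $\eta_i=2^{m-i}\tau$. We take $C_1\ge4A^2$, so that $\eta_0<2A\sqrt{L/n}\le1$ and $n\ge1200^2$.

For each phase $i=1,\dots,m$, reserve 170 disjoint blocks of

$$
n_i'=\lfloor2^{-(m-i)/2}n/1200\rfloor
$$

samples. Since $2^{m-i}\le n$, we have $n_i'\ge2^{-(m-i)/2}n/2400$. All blocks together use fewer than $n/2$ samples. The remaining samples form the pilot.

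*Step 1: An ideal search.* Let $\widetilde G(u)=u+\widetilde P\phi_{u/\rho}$. Start from

$$
y_0=Y^0=\min\widetilde G,\qquad I_0=\{\widetilde G\le y_0+3\eta_0\}.
$$

In phase $i$, write $\eta=\eta_i$. Take the 17 equally spaced points of $I_{i-1}$, with mesh $h=|I_{i-1}|/16$. Compare each point $u$ with each of the ten thresholds $b=y_{i-1}+j\eta$, $-3\le j\le6$.

An *ideal comparison* answers "low" with probability $q(P\phi_{u/\rho})$ and "high" otherwise. Here $q$ is given by (8), with threshold $b-u$, gap $\eta$ and $y=10x2^{(m-i)/2}$. The comparison *errs* if it answers "high" when $G(u)\le b-\eta/2$, or "low" when $G(u)\ge b+\eta/2$. Given the past, this has probability at most $e^{-y}$.

The *score* of $u$ is its smallest threshold answered "low", minus $\eta/2$. It is $+\infty$ if there is no such threshold. If all scores are infinite, put $(y_i,I_i)=(y_{i-1},I_{i-1})$. Otherwise:

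- Let $y_i$ be the least score.
- Keep the points whose score is at most $y_i+3\eta$.
- Let $I_i$ be their convex hull, enlarged by $h$ on each side and intersected with $I_{i-1}$.

The output is $Y^\circ=y_m$. Whatever the answers, $|y_i-y_{i-1}|\le6\eta_i$. Hence

$$
|y_m-y_i|\le6\eta_i\qquad(0\le i\le m).\tag{10}
$$

*Step 2: An invariant.* Suppose $\|\widetilde G-G\|_\infty\le\eta_0$ and no comparison errs through phase $i$. We claim that

$$
S(\eta_i)\subseteq I_i,\qquad |I_i|\le8|S(\eta_i)|,\qquad |y_i-V|\le2\eta_i.\tag{11}
$$

For $i=0$, this follows from $|y_0-V|\le\eta_0$, the inclusions $S(\eta_0)\subseteq I_0\subseteq S(5\eta_0)$, and (9).

Assume (11) for $i-1$. Then $S(\eta)\subseteq I_{i-1}$ and $|S(\eta)|\ge|S(2\eta)|/2\ge h$. Thus every point of $S(\eta)$ is within $h$ of a grid point lying in $S(\eta)$.

Every grid point $u$ has score at least $G(u)-\eta$. If $u\in S(\eta)$, then $G(u)-y_{i-1}\in[-4\eta,5\eta]$. Some threshold therefore lies in $[G(u)+\eta/2,G(u)+3\eta/2]$, and the score of $u$ is at most $G(u)+\eta\le V+2\eta$.

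It follows that $V-\eta\le y_i\le V+2\eta$. Hence all grid points in $S(\eta)$ are kept, and all kept points lie in $S(6\eta)$. So $S(\eta)\subseteq I_i$ and

$$
|I_i|\le|S(6\eta)|+2h\le8|S(\eta)|.
$$

This proves (11).

*Step 3: Accuracy.* We show that, for every integer $j\ge0$,

$$
\mathbb P(|Y^\circ-V|>8\cdot2^j\tau)\le e^{-2x2^{j/2}}.\tag{12}
$$

If $j\ge m$, then $n(2^j\tau)^2\ge A^2x2^j$, so (3) gives

$$
\mathbb P(\|\widetilde G-G\|_\infty>2^j\tau)\le\tfrac12e^{-2x2^{j/2}}.
$$

Together with (10) for $i=0$, this proves (12) for such $j$.

If $j<m$, the last display at index $m$ bounds the probability that the pilot condition of Step 2 fails. The probability of an error through phase $m-j$ is at most

$$
170\sum_{k\ge j}e^{-10x2^{k/2}}\le\tfrac12e^{-2x2^{j/2}}.
$$

Outside these two events, (10) and (11) give $|Y^\circ-V|\le8\eta_{m-j}=8\cdot2^j\tau$. This proves (12). Choosing $2^j\le u<2^{j+1}$ gives the tail bound of the lemma, since $C_1\ge8A$.

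*Step 4: Simulation from the data.* The client runs the same search, but answers every comparison with a fair coin and records a weight.

Consider a comparison at $u$ with polynomial $q$. For each sample $Z$ in its block, draw a Bernoulli variable with mean $\phi_{u/\rho}(Z)$. Given the past, their sum $X$ has law $\mathrm{Bin}(n_i',P\phi_{u/\rho})$. The degree $d$ of $q$ satisfies

$$
d\le2^{-(m-i)/2}\frac{\sqrt{nL}}{4800}\le\frac{n_i'}2,\qquad
\frac{2d^2}{n_i'}\le2^{-(m-i)/2}\frac L{4800}.
$$

Take $w_X$ from Lemma D.3. Record the factor $2w_X$ if the coin says "low", and $2(1-w_X)$ otherwise. Let $W$ be the product of all factors, and let $Y$ be the output of this run.

Given the past, the expectation of a factor times the indicator of an answer equals the ideal probability of that answer. Multiplying along each string of answers and summing over strings gives

$$
\mathbb E[Wg(Y)\mid\text{pilot}]=\mathbb E[g(Y^\circ)\mid\text{pilot}].
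$$

Each factor has absolute value at most $10e^{2d^2/n_i'}$. Since $m\le2L$, we obtain $|W|\le10^{170m}e^L\le e^{C_1L}$. Finally, (10) gives $|Y-Y^0|\le6\eta_0\le C_1\sqrt{L/n}$. ∎

### D.3. Proof of Theorem 5.3

By enlarging $C$, we may assume that $N$ exceeds any given absolute constant. Set

$$
L=\frac{\min\{n,\log N\}}{32C_1},\qquad B=N^{1/32}.
$$

Then $\sqrt{nL}=T/\sqrt{32C_1}$, and signed queries with this $L$ have $|W|\le B$.

By Lemma 5.2, $\mathbb E[W\mid P,\xi,\text{pilot}]=1$. Each summand of $\widehat J_1$ therefore has mean $\mathbb P(Y^\circ_\theta>\lambda)$. Splitting $W$ into positive and negative parts writes that summand as a signed sum of five monotone functions of $\lambda$, each with values in $[0,B]$. Lemma B.1 and a union bound over $\Theta$ give, with probability at least $1-\delta$,

$$
\sup_\lambda|\widehat J_1(\lambda)-J^\circ(\lambda)|\lesssim B\sqrt{\frac{\log N}N},\qquad
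J^\circ(\lambda):=\min_{\theta\in\Theta}\{\theta+\mathbb P(Y_\theta^\circ>\lambda)\}.\tag{13}
$$

**Part (a).** Put $x=\log(4/s)$.

If $x>L$, use Theorem 5.1 with $t=\sqrt{x/n}\le x/\sqrt{nL}$. Its vertical error is at most $s$, because $2e^{1-2x}\le s/2$ and $s\ge CN^{-1/2}$.

If $x\le L$, use $\widehat J_1$ with parameters $x,L$. Here $s\ge4N^{-1/32}$, so both $1/M$ and the error in (13) are at most $s/4$. Lemma 5.2 gives (5) for $J^\circ$, with $t=C_1x/\sqrt{nL}$ and $\beta=s/4$.

In both cases $t\lesssim\log(1/s)/T$.

**Part (b).** Restrict throughout to $\lambda\le\ell^*-\kappa$. We prove an error bound of order $N^{-1/2}+\Gamma/T$.

If $L<1$, then $T\lesssim\sqrt n$ and we use $\widehat J_0$. Its bias is $O(\Gamma/\sqrt n)$ at each $\theta$, by (3) and (7). Lemmas B.3 and D.1 finish this case.

If $L\ge1$, use $\widehat J_1$ with $x=1$. The tail bound of Lemma 5.2, extended by one for $u<1$, has integral $O(1/T)$ over the error size. By (7) and Lemma D.1,

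$$
|J^\circ(\lambda)-J(\lambda)|\lesssim\Gamma/T+N^{-1/2}.
$$

It remains to bound $|\widehat J_1-J^\circ|$. Put $b=\Gamma/\sqrt n$. If $b\ge N^{-1/3}$, then (13) suffices, since

$$
B\sqrt{\log N/N}\lesssim N^{-1/3}/\sqrt{\log N}\le\Gamma/T.
$$

Suppose $b<N^{-1/3}$. The correction $\Delta_k$ vanishes unless $|Y^0_{k\theta}-\lambda|\le C_1\sqrt{L/n}$. The pilot is independent of $\xi_k$, so (6) with $Q=\widetilde P$ gives

$$
\mathbb E(\Delta_k/B)^2\le C_1\sqrt L\,b\le N^{-1/4}.
$$

For each $\theta$, $\Delta_k/B$ is a signed sum of four monotone families. The whole class is thus covered by $M(C/\eta)^4$ brackets of width $\eta$. Put $\Psi=\mathbb E\Delta_k$. By Lemma B.2, with probability at least $1-\delta/2$,

$$
\sup_{\theta,\lambda}\Big|\frac1K\sum_k\Delta_k-\Psi\Big|\lesssim B\Bigg(N^{-1/8}\sqrt{\frac{\log N}N}+\frac{\log N}N\Bigg)\lesssim N^{-1/2}.
$$

Moreover, $\Psi=\mathbb P(Y_\theta^\circ>\lambda)-\mathbb P(Y_\theta^0>\lambda)$. Two applications of (7) show that $|\Psi|\le Cb\le N^{-1/4}/4$. Lemma B.3 now applies to the pilot curves $v_k=V_{\widetilde P_k}$ and this $\Psi$, with $\min_\theta(F+\Psi)=J^\circ$. Combining it with the last display gives $|\widehat J_1-J^\circ|\lesssim N^{-1/2}$ uniformly, with probability at least $1-\delta$. ∎

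## E. Proof of the Statement in Section 6

Identify a client with its Bernoulli parameter $p$, and put $a=\varepsilon/D\le1/4$. For $D<\infty$ we have $\mathcal W_c(p,p')=D|p-p'|$. Thus $U(\varepsilon)=\min\{1,\mathbb Ep+a\}$. For $\lambda<1$, formula (4) becomes

$$
J(\lambda)=\inf_{\gamma>0}\big\{\gamma a+\mathbb E\big(1-\gamma(\lambda-p)_+\big)_+\big\}.\tag{14}
$$

In particular, for $r>0$,

$$
\mu(p>\lambda)\le J(\lambda)\le\mu(p>\lambda-r)+a/r.\tag{15}
$$

The formula for $U$ and the bounds (15) also hold for $D=\infty$.

Call $\mu_0,\mu_1$ *indistinguishable* if the two error probabilities of every test between them sum to more than $2\delta$. For such a pair, a statistic cannot lie with probability $1-\delta$ in two disjoint intervals, one for each hypothesis. Write $J_i$ for the target under $\mu_i$. An $(s,t)$-band then forces

$$
J_1(1/2+t)-J_0(1/2-t)\le2s.\tag{16}
$$

**Lemma E.1.** *There is an integer $1\le d\le CT$ such that any two laws on $[0,1]$ with equal moments through order $d$ are indistinguishable.*

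*Proof.* Take $r=\lceil\log(13N)\rceil$ and $d=\min\{n,\lceil\sqrt{e^3rn}\rceil\}$. If $d=n$, the data have the same law under both hypotheses.

Otherwise, let $F(p)$ be the probability of any event determined by one client's sample. It is a polynomial whose Bernstein coefficients lie in $[0,1]$. The function $f(\omega)=F(\sin^2(\omega/2))$ therefore satisfies

$$
|f(\omega)|\le\big(|\sin(\omega/2)|^2+|\cos(\omega/2)|^2\big)^n=\cosh^n(\operatorname{Im}\omega)\le e^{n(\operatorname{Im}\omega)^2/2}.
$$

Cauchy's estimate with radius $\sqrt{r/n}$ gives $|f^{(r)}|\le(ern)^{r/2}$ on $\mathbb R$. By the Jackson–Favard inequality [20], some trigonometric polynomial of degree at most $d$ approximates $f$ within

$$
\frac\pi2\,\frac{\|f^{(r)}\|_\infty}{(d+1)^r}\le\frac\pi2e^{-r}.
$$

It can be taken even, and is then a polynomial of degree at most $d$ in $p$. Hence the two one-client laws are within total variation $\pi e^{-r}\le1/(4N)$. Coupling the clients independently, the error probabilities of any test sum to at least

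$$
(1-1/(4N))^K\ge\sqrt\delta>2\delta.\qquad∎
$$

**Proof of Theorem 6.1.**

*The terms in $N^{-1/2}$.* Let $\mu_0,\mu_1$ be supported on $\{0,1\}$, with masses $1/4$ and $1/4+h$ at one, where $h=1/(5\sqrt N)$. The KL divergence between the data laws is at most $6Kh^2=0.24\log(1/\delta)$. By the Bretagnolle–Huber inequality, the testing errors sum to at least $\delta^{0.24}/2>2\delta$.

The two values of $U(\varepsilon)$ differ by $h$, which proves (a). By (14), $J_i(1/2)=\mu_i(\{1\})+2a$, so $s\ge h/2$ in (c). In (b), (15) and (16) give $h-4a\le2s$. Since $4a\le s$ there, $s\ge h/3$.

*The exponential term in (b).* Put $b=4t\le1/2$, and take $d$ from Lemma E.1. Let $\beta\le1$ be the best uniform error in approximating $\operatorname{sign}(z)$ on $\{b\le|z|\le1\}$ by polynomials of degree at most $d$.

A best approximant $q$ can be taken odd. Then $1-q(z)^2$ is a polynomial of degree at most $d$ in $z^2$. It equals one at zero, and its modulus is at most $3\beta$ for $z^2\in[b^2,1]$. Chebyshev's extremal inequality gives

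$$
1\le3\beta\Big(\frac{1+b}{1-b}\Big)^d,\qquad\text{so}\qquad\beta\ge\tfrac13e^{-9dt}.
$$

By the Hahn–Banach and Riesz theorems, some signed measure $\sigma$ of norm one on $\{b\le|z|\le1\}$ annihilates these polynomials and has $\int\operatorname{sign}\,d\sigma=\beta$. Let $\mu_1,\mu_0$ be the images of $2\sigma_+,2\sigma_-$ under $p=(1+z)/2$. They are indistinguishable probability measures supported on $|p-1/2|\ge2t$, and

$$
\mu_1(p>1/2)-\mu_0(p>1/2)=\beta.
$$

Now (15) with $r=t$, together with (16), gives $\beta-a/t\le2s$. Since $a/t\le s$, we obtain $s\ge e^{-9dt}/9$.

*The term $D/(\varepsilon T)$ in (c).* Fix a real, even Schwartz function $g$ with $\int|g|=2$, whose Fourier transform $\widehat g$ is nonnegative and vanishes on $[-1,1]$. Then $\int g=0$. The identity $|y|=\pi^{-1}\int_{\mathbb R}(1-\cos\omega y)\,\omega^{-2}d\omega$ gives

$$
\int y_-\,g(y)\,dy=\frac12\int|y|\,g(y)\,dy=-\frac1{2\pi}\int\frac{\widehat g(\omega)}{\omega^2}\,d\omega\ne0.\tag{17}
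$$

For $d'\ge d$, let $\nu_1,\nu_0$ be the images of $g_+(y)\,dy$ and $g_-(y)\,dy$ under $p(y)=(1+\sin(y/d'))/2$. A polynomial of degree at most $d$ in $p(y)$ has frequencies in $[-1,1]$. So these two probability measures have equal moments through order $d$. The laws

$$
\mu_i=\tfrac14\nu_i+\tfrac34\delta_{1/2-2a}
$$

are therefore indistinguishable.

Put $H=(1/2-p)_+$. At $\lambda=1/2$, the convex objective in (14) is minimized at $\gamma=1/(2a)$ under both laws. Indeed, its left derivative there is $a-\mathbb E[H;H\le2a]\le-a/2$, and its right derivative is $a-\mathbb E[H;H<2a]\ge a/2$. Consequently,

$$
|J_1(1/2)-J_0(1/2)|=\frac1{16ad'}\Big|\int\min\big\{4ad',\ d'(\sin(y/d'))_-\big\}\,g(y)\,dy\Big|.
$$

The minimum in the integrand is at most $|y|$. It converges to $y_-$ along any sequence with $ad'\to\infty$, because $a\le1/4$ forces $d'\to\infty$. By dominated convergence and (17), there is an absolute $C_2$ such that the integral is bounded away from zero whenever $ad'\ge C_2$. Taking $d'=\max\{d,C_2/a\}$ gives

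$$
2s\ge|J_1(1/2)-J_0(1/2)|\gtrsim\frac1{ad'}\gtrsim\min\Big\{1,\frac D{\varepsilon T}\Big\}.\qquad∎
$$
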